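# CONVERGENCE OF ITERATED PROJECTIONS FOR OPTICAL PHASE RETRIEVAL IN $L^2$ WITH GENERIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gerchberg–Saxton and error reduction algorithms, with one or several images, in the space $L^2$ on which optical phase retrieval is posed. Suppose that the aperture and the images are piecewise smooth with bounded support, and that one image carries arbitrarily weak random noise whose independent, continuously distributed modes span $L^2$ of some open set. We prove that, almost surely, the iterates converge in norm, up to constant phase factors, from every nonzero starting point that satisfies the aperture constraint. The limit is a fixed point, though not necessarily a global minimizer. For the same apertures the conclusion holds for a residual set of square integrable images, with no smoothness or support condition. It does not hold for all such images: we construct smooth, rapidly decreasing data for which the Gerchberg–Saxton iterates have a circle of inequivalent cluster points. The main tool is a Sard theorem in Hilbert space for nonsmooth functionals such as the weighted $L^1$ norm of an analytic function. It is derived from the meromorphic continuation of complex powers.

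**Key words.** phase retrieval, Gerchberg–Saxton algorithm, alternating projections, nonsmooth analysis, Sard theorem

**AMS subject classifications.** 78A45, 49J52, 65K10, 58K05

## 1. Introduction.

A detector records the amplitude of an optical field but not its phase. For more than fifty years the phase has been computed by transforming back and forth between the pupil and the image planes, imposing in each plane what is known there. This paper asks whether that procedure converges when the unknown is a function rather than a finite array of pixels.

We regard $L^2=L^2(\mathbb R^d,\mathbb C)$ as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}\int u\bar v$. The optical case is $d=2$, but $d$ is arbitrary. The imaging model is

$$|\mathcal F_m u|=\psi_m,\qquad \mathcal F_m u:=\mathcal F(e^{i\theta_m}u),\qquad m=1,\dots,M. \tag{1}$$

Here $\mathcal F$ is the unitary Fourier transform, and the real polynomial $\theta_m$ describes a known aberration such as defocus. Let $\mathbb Q_m$ be the set of solutions of the $m$th equation. The aperture is described by a function $\psi_0\ge0$, with $\Omega:=\{\psi_0>0\}$. It imposes either an amplitude constraint or a support constraint:

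$$\text{(A)}\quad \mathbb Q_0=\{u:\ |u|=\psi_0\text{ a.e.}\},\qquad\qquad \text{(S)}\quad \mathbb Q_0=L^2(\Omega),\quad \psi_0=\chi_\Omega .$$

Given weights $\beta_m>0$ with sum one, and writing $\Pi$ for the metric projection, we consider the iteration

$$u^{(\nu+1)}\in\Pi_{\mathbb Q_0}\Big(\sum_{m=1}^M\beta_m\Pi_{\mathbb Q_m}(u^{(\nu)})\Big),\qquad u^{(0)}\in\mathbb Q_0\setminus\{0\}. \tag{2}$$

For $M=1$ this is the Gerchberg–Saxton algorithm [10] in case (A), and Fienup's error reduction algorithm [9] with a support constraint in case (S). For $M>1$ it is the parallel version for phase diversity data. The error

$$J_\psi(u)=\sum_{m=1}^M\frac{\beta_m}2\operatorname{dist}^2(u;\mathbb Q_m) \tag{3}$$

does not increase along (2), but this alone does not make the iterates converge.

The formulation in $L^2$ was developed in [5, 13]. Burke and Luke [8] computed the subdifferential of the squared distances in (3) and interpreted projection algorithms as subgradient methods. They identified the obstacles to a convergence theory: the sets are neither convex nor weakly closed, the objective is not smooth, and noisy data may admit no solution. Tsipenyuk [22] later studied error reduction as a discretized subdifferential flow.

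The convergence theorems for these iterates that we know of require finitely many unknowns. Noll and Rondepierre [16] proved local convergence for consistent problems, and Noll [15] treated inconsistent ones. Both use the Łojasiewicz inequality, as does [3] for regularized alternating projections. Linear rates are known under regularity conditions [14] and for Gaussian measurements [23]. The Łojasiewicz method also applies to certain integral objectives [17], again in finitely many variables.

Our main result, Theorem 3.1, states that (2) converges in $L^2$, up to constant phase factors, from *every* starting point, for *almost every* image. To make this precise we need two classes of data. Let $\mathbb P$ be the space of finite sums

$$\sum_i\varphi_i\chi_{\Gamma_i},\qquad \varphi_i\in C_c^\infty(\mathbb R^d,\mathbb R), \tag{4}$$

where each $\Gamma_i$ is defined by finitely many inequalities $q\ge0$ with $q$ real analytic on $\mathbb R^d$. We call such functions *piecewise smooth*; they have bounded support. **Throughout, $\psi_0$ is a fixed nonzero element of $\mathbb P$.** This admits circular, obstructed, segmented, and apodized pupils. The images range over

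$$\mathbb D=\{\psi=(\psi_1,\dots,\psi_M):\ \psi_m\in L^2,\ \psi_m\ge0,\ \psi_m\ne0\},$$

which is a Baire space in the norm topology. Convergence holds almost surely for images in $\mathbb P$ under the noise model of section 3.1, and it holds on a residual subset of $\mathbb D$. No consistency, uniqueness, or transversality is assumed, and the aperture is not perturbed. The limit may be a stagnation point. It is close to the true wavefront when the data and the initial guess are accurate enough and that wavefront fills the aperture (Proposition 2.4).

The cluster points of (2) form a connected set of fixed points, so the task is to exclude continua of fixed points. This calls for a Sard theorem. Sard's theorem fails in Hilbert space even for smooth functions [11]. Its extensions concern smooth Fredholm maps [20], polynomial maps on sufficiently compact sets [12], or nonsmooth functions in finite dimensions [4, 7]. None applies to $f\mapsto\int\psi|f|$, which need not be twice differentiable when $f$ has zeros, as the Airy pattern does on its dark rings.

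Our main observation is that the zeros need not be analyzed at all. The function $P\mapsto P^s$ is very smooth when $\operatorname{Re}s$ is large. For analytic $P\ge0$ it also continues meromorphically in $s$ to the whole plane [2, 6]. Interpolation in $s$ carries almost all of the smoothness back to $s=1/2$, on each of countably many classes of functions $P=|f|^2$. That is enough for a Sard theorem.

Section 2 describes the cluster points of (2). Section 3 states the main theorem, develops the Sard theorem, and applies it to wavefront reconstruction. Section 4 shows that convergence can fail.

## 2. Geometry of the iteration.

**2.1. Projections.** Write $\mathbb T$ for the unit circle in $\mathbb C$, and $\operatorname{sgn}z=z/|z|$ with $\operatorname{sgn}0=0$. Projections onto modulus constraints are computed pointwise, and $\operatorname{dist}(u;\mathbb Q_m)=\|\,|\mathcal F_mu|-\psi_m\|$ [13, Theorem 4.2 and Corollary 4.3].

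If $0\ne u\in L^2(\Omega)$, then $\mathcal F_mu$ is entire and hence nonzero a.e. Thus $\Pi_{\mathbb Q_m}(u)$ is a single point, and the sum in (2) is

$$g_\psi(u):=\sum_m\beta_m\mathcal F_m^*(\psi_m\operatorname{sgn}\mathcal F_mu).$$

For real $\eta\in L^2$ put

$$\Phi_\psi(u):=\sum_m\beta_m\int\psi_m|\mathcal F_mu|,\qquad \ell_\eta(u):=\int\eta\,|\mathcal F_1u|.$$

Then

$$\langle g_\psi(u),u\rangle=\Phi_\psi(u)>0,\qquad \langle g_\psi(u),v\rangle\le\Phi_\psi(v)\quad\forall v,\qquad \|g_\psi(u)\|\le\max_m\|\psi_m\|. \tag{5}$$

Let $p=1$ in case (A) and $p=2$ in case (S), and define the continuous convex function

$$h_0(g)=\frac1p\int\psi_0|g|^p .$$

In case (A) its conjugate $h_0^*$ is the indicator function of $\{|u|\le\psi_0\}$, and

$$\partial h_0(g)=\{u:\ |u|\le\psi_0,\ \ u=\psi_0\operatorname{sgn}g\text{ where }g\ne0\}.$$

This is the weak closure of $\Pi_{\mathbb Q_0}(g)$ that appears in [8, Proposition 3.19]. In case (S), $h_0^*=\frac12\|\cdot\|^2$ on its domain $L^2(\Omega)$, and $\partial h_0(g)=\{\chi_\Omega g\}$. In both cases $\Pi_{\mathbb Q_0}\subset\partial h_0$. Define

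$$\operatorname{Fix}(\psi)=\{0\ne u\in L^2(\Omega):\ u\in\partial h_0(g_\psi(u))\},\qquad \operatorname{Fix}_k(\psi)=\{u\in\operatorname{Fix}(\psi):\ \Phi_\psi(u)\ge1/k\}.$$

We call $u\in\operatorname{Fix}(\psi)$ *proper* if $g_\psi(u)\ne0$ a.e. on $\Omega$. In that case $u\ne0$ a.e. on $\Omega$, all projections in (2) are single-valued at $u$, and (2) maps $u$ to itself. If the images have bounded support, then $g_\psi(u)$ is entire and is nonzero by (5), so every element of $\operatorname{Fix}(\psi)$ is proper.

LEMMA 2.1 (weak continuity). *Let $\psi^i\to\psi$ in $\mathbb D$, and let $u_i\rightharpoonup u$ in $L^2(\Omega)$.*

(i) *$\Phi_{\psi^i}(u_i)\to\Phi_\psi(u)$ and $\ell_\eta(u_i)\to\ell_\eta(u)$.*

(ii) *If $u\ne0$, then $g_{\psi^i}(u_i)\to g_\psi(u)$ in norm.*

(iii) *Every sequence $v_i\in\operatorname{Fix}_k(\psi^i)$ has a subsequence that converges weakly to an element of $\operatorname{Fix}_k(\psi)$.*

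*Proof.* Since $\Omega$ is bounded, $\mathcal F_mu_i\to\mathcal F_mu$ pointwise. The moduli are bounded in $L^2$ and therefore converge weakly, which gives (i). If $u\ne0$, the signs converge a.e., and dominated convergence gives (ii). The sequence in (iii) is bounded by (5) and the formulas for $\partial h_0$. Now use (i), (ii), and the fact that the graph of $\partial h_0$ is sequentially closed in the product of the strong and weak topologies. ∎

**2.2. Cluster points.** Put $V=\Phi_\psi-h_0^*$. On $\mathbb Q_0$ the sum $J_\psi+V$ is constant. With $g^{(\nu)}=g_\psi(u^{(\nu)})$, Fenchel's inequality and (5) give

$$V(u^{(\nu)})=\langle g^{(\nu)},u^{(\nu)}\rangle-h_0^*(u^{(\nu)})\le h_0(g^{(\nu)})=\langle g^{(\nu)},u^{(\nu+1)}\rangle-h_0^*(u^{(\nu+1)})\le V(u^{(\nu+1)}). \tag{6}$$

By (5), $h_0(g^{(0)})>0$. Hence the iterates are nonzero and bounded, and $\Phi_\psi(u^{(\nu)})\ge h_0(g^{(0)})$ for $\nu\ge1$.

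PROPOSITION 2.2 (cluster points). *Suppose that every element of $\operatorname{Fix}(\psi)$ is proper. Then each sequence generated by* (2) *is relatively compact in norm, and its cluster points form a connected subset of some $\operatorname{Fix}_k(\psi)$.*

*Proof.* Let $u^{(\nu_i)}\rightharpoonup u$. By Lemma 2.1, $\Phi_\psi(u)\ge h_0(g^{(0)})>0$ and $g^{(\nu_i)}\to g:=g_\psi(u)$. Since $V(u^{(\nu)})$ is bounded, the gap in the first inequality of (6) tends to zero. Weak lower semicontinuity gives $h_0(g)+h_0^*(u)\le\langle g,u\rangle$, so $u\in\operatorname{Fix}(\psi)$.

Next, $u^{(\nu_i+1)}\to u$ in norm. This is clear in case (S). In case (A) it follows by dominated convergence along a.e. convergent subsequences of $g^{(\nu_i)}$, because $g\ne0$ a.e. on $\Omega$.

Every subsequence has a further subsequence whose predecessors converge weakly, so the iterates are relatively compact. The same observation then shows that $\|u^{(\nu+1)}-u^{(\nu)}\|\to0$. A relatively compact sequence with vanishing steps has a connected set of cluster points. ∎

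**2.3. Application to wavefront reconstruction: Rigidity.** An image need not determine the field, since complex zeros can be reflected [24]. Such a reflection cannot be made continuously.

LEMMA 2.3 (rigidity). *Let $\mathcal C\subset L^2(\Omega)$ be connected and contain a function $u_*$ that is nonzero a.e. on $\Omega$. If $|\mathcal F_1u|=|\mathcal F_1u_*|$ on a nonempty open set for all $u\in\mathcal C$, then $\mathcal C\subset\mathbb Tu_*$.*

*Proof.* Put $f_u=\mathcal F_1u$. By analyticity, $|f_u|^2=|f_{u_*}|^2$ on $\mathbb R^d$. Choose $\xi_0\in\mathbb R^d$ with $f_{u_*}(\xi_0)\ne0$. For $\omega\in\mathbb R^d$, the function $\phi_u(\tau)=f_u(\xi_0+\tau\omega)$ is entire of exponential type and depends continuously on $u$, locally uniformly in $\tau$.

The product $\phi_u(\tau)\overline{\phi_u(\bar\tau)}$ is independent of $u\in\mathcal C$ and is not identically zero. Hence the zeros of $\phi_u$ lie in a fixed discrete set. By the argument principle their multiplicities are continuous in $u$, and so constant on $\mathcal C$. Hadamard's theorem gives $\phi_u=e^{a+b\tau}\phi_{u_*}$.

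Let $\varrho=f_u/f_{u_*}$ near $\xi_0$. Since $|\varrho|=1$, we have $\nabla\varrho(\xi_0)/\varrho(\xi_0)=-ix_0$ with $x_0$ real. Then $e^a=\varrho(\xi_0)$ and $b=-ix_0\cdot\omega$. Taking $\tau=1$ and varying $\omega$ yields $f_u(\xi)=c\,e^{-ix_0\cdot\xi}f_{u_*}(\xi)$ with $c\in\mathbb T$. Thus $|u|=|u_*(\cdot-x_0)|$, and $\Omega+x_0\subset\Omega$ up to a null set. Since $\Omega$ is bounded and has positive measure, $x_0=0$. ∎

PROPOSITION 2.4 (stability of the true wavefront). *Let $u_*\in\mathbb Q_0$ be nonzero a.e. on $\Omega$, as is automatic in case* (A)*, and put $\psi_m^*=|\mathcal F_mu_*|$. For each $\epsilon>0$ there is $\delta>0$ with the following property. If $\psi\in\mathbb D$, $\max_m\|\psi_m-\psi_m^*\|\le\delta$, and $\|u^{(0)}-u_*\|\le\delta$, then $\operatorname{dist}(u^{(\nu)};\mathbb Tu_*)\le\epsilon$ for all $\nu$.*

*Proof.* Let $\Sigma=\{u\in\mathbb Q_0:J_{\psi^*}(u)=0\}$. Suppose that $u_i\in\mathbb Q_0$ and $J_{\psi^*}(u_i)\to0$. Any weak limit $u$ of a subsequence satisfies $|\mathcal F_mu|=\psi_m^*$, by pointwise convergence. Hence $\|u\|=\lim\|u_i\|$, the convergence is strong, and $u\in\Sigma$. So $\Sigma$ is compact, and points of $\mathbb Q_0$ with small error are close to $\Sigma$.

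By Lemma 2.3, $\mathbb Tu_*$ is a connected component of $\Sigma$. It therefore lies in an open and closed subset $\Sigma_1$ of $\Sigma$ contained in its $\epsilon/2$-neighborhood. Choose $0<\rho<\epsilon/2$ with $3\rho<\operatorname{dist}(\Sigma_1,\Sigma\setminus\Sigma_1)$.

Monotonicity gives $(2J_\psi(u^{(\nu)}))^{1/2}\le2\delta$. Consequently $(2J_{\psi^*}(u^{(\nu)}))^{1/2}\le3\delta$, and

$$\|u^{(\nu+1)}-u^{(\nu)}\|\le2\|g^{(\nu)}-u^{(\nu)}\|\le4\delta .$$

For small $\delta$, all iterates are within $\rho$ of $\Sigma$ and all steps are shorter than $\rho$. The iterates therefore stay within $\rho$ of $\Sigma_1$. ∎

## 3. Nonsmooth analysis.

**3.1. Convergence.** Let $\mathbb G$ be the set of $\psi\in\mathbb D$ with the following property: for every $u^{(0)}\in\mathbb Q_0\setminus\{0\}$ and every sequence generated by (2), there are a proper fixed point $u_\infty$ and numbers $c_\nu\in\mathbb T$ such that

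$$\|c_\nu u^{(\nu)}-u_\infty\|\to0 .$$

The factors $c_\nu$ affect no measurement. Our noise model is the following.

**(N)** The functions $\psi_1^\circ,\psi_2,\dots,\psi_M$ and $\eta_1,\eta_2,\dots$ are fixed elements of $\mathbb P$. The closed linear span of the $\eta_j$ in $L^2$ contains $L^2(W,\mathbb R)$ for some nonempty open set $W$. The real random variables $\gamma_j$ are independent and have densities. The series

$$\psi_1=\psi_1^\circ+\sum_j\gamma_j\eta_j$$

converges in $L^2$ to an element of $\mathbb P$ almost surely.

For example, let $W$ be a ball on which a nonnegative $\psi_1^\circ$ exceeds $\epsilon$, and let $\eta_j\in C_c^\infty(W)$ have dense span in $L^2(W,\mathbb R)$. Take $\gamma_j$ uniform on $[-s_j,s_j]$, where $s_j\|\eta_j\|_{C^j}\le\epsilon2^{-j}$. Then (N) holds and $\psi_1\ge0$. Centered Gaussian variables with standard deviations $s_j$ also satisfy (N).

THEOREM 3.1 (convergence from every starting point). *Let $\psi_0\in\mathbb P$ be nonnegative and nonzero, and let $\mathbb Q_0$ be given by* (A) *or* (S).

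(i) *Under* (N)*, almost surely on the event $\psi\in\mathbb D$, we have $\psi\in\mathbb G$.*

(ii) *The set $\mathbb G$ contains a dense $G_\delta$ subset of $\mathbb D$.*

The exceptional sets do not depend on the starting point. The proof is completed in section 3.5.

**3.2. Complex powers.** The following notion will take the place of smoothness.

DEFINITION 3.2 (countable smoothness). *Let $O$ be an open subset of a separable real Hilbert space $X$. A Gâteaux differentiable function $h:O\to\mathbb R$ is* countably smooth *if there are bounded operators $H(w)$, $w\in O$, with the following property. For every integer $r\ge3$, the set $O$ is a countable union of bounded sets $S$, each of which carries a constant $C$ and continuous polynomials $h_w:X\to\mathbb R$, $w\in S$, of degree at most $2r$, such that*

(a) *$h_w(w)=h(w)$, $\nabla h_w(w)=\nabla h(w)$, and $\nabla^2h_w(w)=H(w)$;*

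(b) *$|h_w(y)|\le C$ whenever $\|y-w\|\le1$;*

(c) *$|h_w(y)-h_{w'}(y)|\le C\delta^r$ whenever $w,w'\in S$, $y\in X$, and $\|w'-w\|,\|y-w\|\le\delta\le1$.*

It is important that $H(w)$ does not depend on $r$. It need not be a second derivative of $h$.

A polynomial $q$ of bounded degree satisfies

$$\|D^kq(w)\|\le c\,\delta^{-k}\sup_{\|y-w\|\le\delta}|q(y)|, \tag{7}$$

by restriction to lines and polarization. Thus (b) bounds all derivatives of the $h_w$ uniformly on bounded sets. Under the conditions of (c), we also get

$$\|\nabla h_w(y)-\nabla h_{w'}(y)\|\le C'\delta^{r-1}. \tag{8}$$

Continuous quadratic forms are countably smooth. The property is preserved by finite sums and by composition with the projection onto a factor of a product space.

We use the following consequence of resolution of singularities.

THEOREM 3.3 (complex powers; Atiyah [2], see also [6]). *Let $P\ge0$ be real analytic and not identically zero on a connected open set in $\mathbb R^d$. Let $\Gamma$ be defined there by finitely many real analytic inequalities $q\ge0$. Then $P^s\chi_\Gamma$, defined for $\operatorname{Re}s>0$, extends to a meromorphic function of $s\in\mathbb C$ with values in distributions. Over each relatively compact open subset there is an integer $N$ such that the poles lie in $\{-1/N,-2/N,\dots\}$, and they have order at most $d$.*

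Choose $R$ so large that $B=[-R/2,R/2]^d$ contains the supports of the functions $\varphi_i$ in (4) for the finitely many elements of $\mathbb P$ under consideration. Let $\ell^2$ be the space of square summable complex sequences indexed by multi-indices, regarded as a real Hilbert space. Set

$$(\mathcal Ec)(x)=\sum_\alpha c_\alpha(x/R)^\alpha,\qquad c\in\ell^2 .$$

This function is holomorphic on the polydisc of radius $R$. The map $\mathcal E$ is injective and is bounded into the Banach algebra $\mathcal A$ of bounded holomorphic functions on the polydisc of radius $3R/4$. We write $\mathcal E^*$ for the adjoint of $\mathcal E:\ell^2\to L^2(B)$.

PROPOSITION 3.4 (countable smoothness of the modulus). *For every $\psi\in\mathbb P$, of any sign, the function $h(c)=\int\psi\,|\mathcal Ec|$ is countably smooth on $\ell^2\setminus\{0\}$, and $\nabla h(c)=\mathcal E^*(\psi\operatorname{sgn}\mathcal Ec)$.*

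*Proof.* The gradient formula follows by dominated convergence, since $\mathcal Ec\ne0$ a.e. on $B$. Put $P_c=(\mathcal Ec)(\mathcal E\bar c)\in\mathcal A$. This is a continuous real quadratic polynomial in $c$, and $P_c=|\mathcal Ec|^2$ at real points. By Theorem 3.3 and (4), the functionals

$$I_c(s)[a]=\int\psi P_c^s\,a\,dx,\qquad a\in\mathcal A,\quad\operatorname{Re}s>0,$$

continue meromorphically to $\mathbb C$ with rational poles. The continued functionals belong to $\mathcal A^*$, because $a\mapsto\varphi_ia$ is continuous from $\mathcal A$ into the test functions.

*The decomposition.* Fix $r\ge3$ and consider the half-disc

$$D=\{s:\ |s-(r+1)|\le L,\ \operatorname{Re}s\le r+1\}.$$

Let $\omega(s)$ be the harmonic measure of its diameter. Rescaling to the unit half-disc shows that $\omega\to1$ uniformly on $\{|s-\frac12|\le\frac14\}$ as $L\to\infty$. Fix $L$ so that $\omega\ge r/(r+1)$ there.

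For a nonzero polynomial $q$ with rational coefficients and an integer $k$, let $S(q,k)$ be the set of $c$ with $0<\|c\|\le k$ such that, for $j=0,\dots,r$, the function $q(s)I_c(s-j)$ has no pole in $D$ and has $\mathcal A^*$-norm at most $k$ there. These countably many sets cover $\ell^2\setminus\{0\}$. Indeed, for given $c$ some $q$ removes the poles, and the uniform boundedness principle then supplies $k$.

Fix $S=S(q,k)$, and choose $\rho\in(0,\frac14]$ so that $q(s)\ne0$ for $0<|s-\frac12|\le\rho$. The constants below are uniform on $S$.

*The polynomials.* Let $T_{c,j}\in\mathcal A^*$ be the constant Laurent coefficient of $\binom sjI_c(s-j)$ at $s=\frac12$. It is the mean of that function over the circle $|s-\frac12|=\rho$, so $\|T_{c,j}\|\le C$. Define

$$h_c(y)=\operatorname{Re}\sum_{j=0}^rT_{c,j}\big[(P_y-P_c)^j\big].$$

This polynomial has degree at most $2r$, satisfies (b), and has $h_c(c)=h(c)$. Its Hessian at $c$ involves only $j=1,2$, so it does not depend on $r$.

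The derivative of $h_c$ at $c$ in the direction $e$ is $\operatorname{Re}T_{c,1}[a]$, where $a=2\operatorname{Re}(\overline{\mathcal Ec}\,\mathcal Ee)$ at real points. Since $|a|\le2P_c^{1/2}|\mathcal Ee|$, the integral $s\int\psi P_c^{s-1}a$ is holomorphic for $\operatorname{Re}s>\frac12$. It therefore agrees there with $sI_c(s-1)[a]$. As $s\downarrow\frac12$, it tends to $\langle\nabla h(c),e\rangle$ by dominated convergence. This proves (a).

*The compatibility estimate.* Let $c,c'\in S$ and $\|c'-c\|,\|y-c\|\le\delta\le1$. Put

$$\Delta(s)=\sum_{j=0}^r\binom sj\Big(I_c(s-j)\big[(P_y-P_c)^j\big]-I_{c'}(s-j)\big[(P_y-P_{c'})^j\big]\Big).$$

Then $q\Delta$ is holomorphic near $D$, and $|q\Delta|\le C$ on $D$.

On the diameter, $\operatorname{Re}s=r+1$ and all terms are ordinary integrals. For real $a>0$ and $b$, telescoping gives

$$\frac{\partial}{\partial a}\sum_{j=0}^r\binom sja^{s-j}(b-a)^j=(s-r)\binom sr a^{s-r-1}(b-a)^r,$$

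and here $|a^{s-r-1}|=1$. Integrate this identity from $a=P_{c'}(x)$ to $a=P_c(x)$, with $b=P_y(x)$. These three values differ by at most $C\delta$, so $|q\Delta|\le C\delta^{r+1}$ on the diameter.

The two-constants theorem [18, Chapter 4] now gives

$$|q(s)\Delta(s)|\le C\delta^{(r+1)\omega(s)}\le C\delta^r\qquad\text{for }|s-\tfrac12|\le\tfrac14 .$$

Divide by $q$ and average over $|s-\frac12|=\rho$ to obtain (c). ∎

**3.3. Finite-dimensional critical values.** We need the following variant of Sard's theorem [19].

LEMMA 3.5 (critical values with a parameter). *Let $V,\Lambda,t$ be real functions of class $C^N$ on an open subset of $\mathbb R^N$, and let $Y=\{dV=\Lambda\,dt\}$. Then $(t,\Lambda)(Y)$ has measure zero in $\mathbb R^2$.*

*Proof.* We use induction on $N$. For $N=1$ the image lies on a $C^1$ curve. Let $N\ge2$. By Sard's theorem, the points where $(t,\Lambda)$ has rank less than two have a null image.

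The functions $\omega_i=\partial_iV-\Lambda\partial_it$ are of class $C^{N-1}$, vanish on $Y$, and satisfy

$$\partial_j\omega_i-\partial_i\omega_j=\partial_i\Lambda\,\partial_jt-\partial_j\Lambda\,\partial_it .$$

At a point of $Y$ where the rank is two, some $\omega_i$ therefore has a nonzero gradient. Near that point $Y$ lies in a $C^{N-1}$ hypersurface. Pull $V,\Lambda,t$ back by a chart of this hypersurface and apply the induction hypothesis. Countably many charts suffice. ∎

**3.4. Infinite-dimensional critical values.** The next proof combines a Lyapunov–Schmidt reduction, as in [20], with countable decomposition and Whitney extension, which are used in finite dimensions in [4]. The reduction is applied to the polynomial models, since the function itself is not smooth.

THEOREM 3.6 (nonsmooth Sard theorem). *Let $K$ be a compact self-adjoint operator on a separable real Hilbert space $X$, and let $h$ and $\ell$ be countably smooth on an open set $O\subset X$. Put*

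$$\mathcal Z=\{(t,z)\in\mathbb R\times X:\ Kz\in O,\ \ z=\nabla h(Kz)+t\nabla\ell(Kz)\}.$$

(i) *The set $\{(t,\ell(Kz)):(t,z)\in\mathcal Z\}$ has measure zero in $\mathbb R^2$.*

(ii) *If $\ell=0$, the set $\{h(Kz)-\frac12\langle Kz,z\rangle:(t,z)\in\mathcal Z\}$ has measure zero in $\mathbb R$.*

*Proof. Step 1: Decomposition.* Let $\pi_n$ be the projection onto the span of the first $n$ vectors of an orthonormal basis. For $a=(t_a,z_a)\in\mathcal Z$ put $w_a=Kz_a$. Let $H_h,H_\ell$ be the operators of Definition 3.2. Since $K$ is compact, there is an $n$ such that

$$\big\|(I-\pi_n)\big(H_h(w_a)+t_aH_\ell(w_a)\big)K\big\|\le\tfrac14. \tag{9}$$

Fix $n$, and then set $r=n+3$. By countable subadditivity it suffices to treat a bounded set $Z\subset\mathcal Z$ on which (9) holds and on which $w_a$ lies in one set $S$ of order $r$ for $h$ and in one for $\ell$. All constants below are uniform on $Z$. By separability we may subdivide again and assume that $\operatorname{diam}Z$ is as small as these constants require.

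*Step 2: Local models.* For $a\in Z$ define polynomial maps

$$G_a(t,z)=\nabla h_{w_a}(Kz)+t\nabla\ell_{w_a}(Kz),\qquad L_a(t,z)=h_{w_a}(Kz)+t\,\ell_{w_a}(Kz)-\tfrac12\langle Kz,z\rangle .$$

Write $(t,z)=(y,\zeta)$, where $y=(t,\pi_nz)\in\mathbb R^{n+1}$ and $\zeta=(I-\pi_n)z$. Let $R_a=(I-\pi_n)G_a$. Then $R_a(a)=\zeta_a$. By (9) and the uniform bounds on derivatives, $\|D_\zeta R_a\|\le\frac12$ on a ball of fixed radius about $a$.

The contraction principle and the implicit function theorem give a smooth solution $\sigma_a$ of

$$\sigma_a(y)=R_a(y,\sigma_a(y)),\qquad\sigma_a(y_a)=\zeta_a,$$

on a ball of fixed radius about $y_a$. Its derivatives of each order are bounded uniformly in $a$. Put

$$V_a(y)=L_a(y,\sigma_a(y)),\qquad\Lambda_a(y)=(\partial_tL_a)(y,\sigma_a(y)).$$

Because $\nabla_zL_a(a)=K(G_a(a)-z_a)=0$, we have

$$dV_a(y_a)=\Lambda_a(y_a)\,dt,\qquad\Lambda_a(y_a)=\ell(w_a). \tag{10}$$

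*Step 3: Comparison of the models.* Let $a,b\in Z$ be distinct, let $\delta=\|a-b\|$, and let $|y-y_a|\le\delta$. Both $(y,\sigma_a(y))$ and $(y,\sigma_b(y))$ lie within $C\delta$ of $a$. By (8),

$$\|\sigma_a(y)-\sigma_b(y)\|\le\tfrac12\|\sigma_a(y)-\sigma_b(y)\|+\|(R_a-R_b)(y,\sigma_b(y))\|\le\tfrac12\|\sigma_a(y)-\sigma_b(y)\|+C\delta^{r-1}.$$

Hence $\|\sigma_a(y)-\sigma_b(y)\|\le C\delta^{r-1}$. At $y=y_b$ this gives $\|\zeta_a-\zeta_b\|\le C|y_a-y_b|+C\delta^{r-1}$. Since $\delta$ is small, it follows that

$$|y_a-y_b|\le\delta\le C|y_a-y_b|. \tag{11}$$

In particular, $a\mapsto y_a$ is injective. Together with Definition 3.2(c), the estimate for $\sigma_a-\sigma_b$ also gives

$$|V_a(y)-V_b(y)|+|\Lambda_a(y)-\Lambda_b(y)|\le C\delta^{r-1}\qquad\text{for }|y-y_a|\le\delta. \tag{12}$$

*Step 4: Extension.* Let $p_a$ be the Taylor polynomial of $V_a$ at $y_a$ of degree $r-2$. By (12) and Taylor's theorem, $|p_a-p_b|\le C\delta^{r-1}$ on the same ball. From (7) and (11),

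$$|\partial^\alpha(p_a-p_b)(y_a)|\le C|y_a-y_b|^{r-1-|\alpha|},\qquad|\alpha|\le r-2.$$

These bounded jets extend by continuity to the closure of $\{y_a:a\in Z\}$, with the same inequalities. Whitney's extension theorem [21, Chapter VI] yields a function $V$ on $\mathbb R^{n+1}$, of class $C^{r-2}=C^{n+1}$, whose Taylor polynomial at each $y_a$ is $p_a$. Construct $\Lambda$ from the $\Lambda_a$ in the same way.

By (10), $dV=\Lambda\,dt$ at each $y_a$, and $(t,\Lambda)(y_a)=(t_a,\ell(w_a))$. Lemma 3.5 proves (i). If $\ell=0$, each $y_a$ is a critical point of $V$ with value $h(w_a)-\frac12\langle Kz_a,z_a\rangle$, and Sard's theorem proves (ii). ∎

**3.5. Application to wavefront reconstruction.** We now write the fixed point equation of (2) in the form required by Theorem 3.6.

PROPOSITION 3.7 (Sard property of the fixed points). *Let $\psi_1,\dots,\psi_M,\eta\in\mathbb P$, and put $\psi^t=(\psi_1+t\eta,\psi_2,\dots,\psi_M)$.*

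(i) *For almost every $t$ such that $\psi^t\in\mathbb D$, the set $\ell_\eta(\operatorname{Fix}(\psi^t))$ has measure zero.*

(ii) *If $\psi\in\mathbb D$, the set $J_\psi(\operatorname{Fix}(\psi))$ of stagnation levels has measure zero.*

*Proof.* The kernel $(2\pi)^{-d/2}e^{-ix\cdot\xi+i\theta_m(x)}$ of $\mathcal F_m$ is entire. Its coefficients in the monomials $(\xi/R)^\alpha(x/R)^{\alpha'}$ are therefore absolutely summable, and they define a compact operator $A_m$ on $\ell^2$. On $L^2(B)$ we have

$$\chi_B\mathcal F_m=\mathcal EA_m\mathcal E^*,\qquad\chi_B\mathcal F_m^*=\mathcal EA_m^*\mathcal E^*.$$

On $X=(\ell^2)^{M+1}$ define the compact self-adjoint operator

$$K(z_0,\dots,z_M)=\Big(\sum_{m=1}^MA_m^*z_m,\ A_1z_0,\ \dots,\ A_Mz_0\Big).$$

On $O=\{w:w_m\ne0\text{ for }m=0,\dots,M\}$ put

$$h(w)=\frac1p\int\psi_0|\mathcal Ew_0|^p+\sum_{m=1}^M\beta_m\int\psi_m|\mathcal Ew_m|,\qquad\ell(w)=\beta_1\int\eta\,|\mathcal Ew_1|.$$

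Both functions are countably smooth by Proposition 3.4.

Let $\psi^t\in\mathbb D$ and $u\in\operatorname{Fix}(\psi^t)$. Then $u$ is proper. Set

$$z_0=\mathcal E^*u,\qquad z_m=\beta_m\mathcal E^*(\psi_m^t\operatorname{sgn}\mathcal F_mu),\qquad w=Kz .$$

On $B$ we have $\mathcal Ew_0=g_{\psi^t}(u)$ and $\mathcal Ew_m=\mathcal F_mu$, so $w\in O$. The gradient formula of Proposition 3.4 and the fixed point equation give $z=\nabla h(w)+t\nabla\ell(w)$. Moreover, $\ell(w)=\beta_1\ell_\eta(u)$. Part (i) now follows from Theorem 3.6(i) and Fubini's theorem.

For (ii) take $\eta=0$. Then $\frac12\langle Kz,z\rangle=\Phi_\psi(u)$, so

$$h(w)-\tfrac12\langle Kz,z\rangle=h_0(g_\psi(u))=\Phi_\psi(u)-h_0^*(u).$$

This differs from $-J_\psi(u)$ by a constant, and Theorem 3.6(ii) applies. ∎

*Proof of Theorem* 3.1. For $\eta\in\mathbb P$, an integer $k\ge1$, and a nondegenerate interval $I$ with rational endpoints, define

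$$\mathbb B(\eta,k,I)=\{\psi\in\mathbb D:\ I\subset\ell_\eta(\operatorname{Fix}_k(\psi))\}.$$

Let $\mathbb B_k$ be the set of $\psi\in\mathbb D$ for which some $u\in\operatorname{Fix}_k(\psi)$ has $g_\psi(u)=0$ on a subset of $\Omega$ of measure at least $1/k$.

Both kinds of set are closed in $\mathbb D$ by Lemma 2.1. For $\mathbb B_k$ we also use that the measure of the zero set in $\Omega$ is upper semicontinuous under $L^2$ convergence, as one sees along an a.e. convergent subsequence. No data with bounded support lie in $\mathbb B_k$.

Let $(\eta_j)$ satisfy the spanning condition in (N). We claim that $\psi\in\mathbb G$ whenever $\psi\in\mathbb D$ avoids all the sets $\mathbb B_k$ and $\mathbb B(\eta_j,k,I)$.

Indeed, every element of $\operatorname{Fix}(\psi)$ is then proper. By Proposition 2.2, the cluster set $\mathcal C$ of any sequence (2) is a nonempty connected subset of some $\operatorname{Fix}_k(\psi)$. Each $\ell_{\eta_j}(\mathcal C)$ is connected and contains no interval $I$, so it is a point. Thus $|\mathcal F_1u|$ is the same on $W$ for all $u\in\mathcal C$. Lemma 2.3 gives $\mathcal C\subset\mathbb Tu_\infty$ for any $u_\infty\in\mathcal C$. Relative compactness now implies $\operatorname{dist}(u^{(\nu)};\mathbb Tu_\infty)\to0$, which proves the claim.

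To prove (i), fix $j,k,I$ and condition on all $\gamma_i$ with $i\ne j$. Almost surely $\psi_1-\gamma_j\eta_j\in\mathbb P$. By Proposition 3.7(i), the values of $\gamma_j$ that put $\psi$ in the Borel set $\mathbb B(\eta_j,k,I)$ have Lebesgue measure zero. Since $\gamma_j$ is independent of the other coefficients and has a density, this event has probability zero. There are countably many triples $(j,k,I)$, and almost surely the data have bounded support. The claim gives (i).

To prove (ii), let the $\eta_j$ be the indicator functions of the dyadic cubes. The set $\mathbb D\cap\mathbb P^M$ is dense in $\mathbb D$, so each $\mathbb B_k$ is nowhere dense. Adding $t\eta_j$ with $t>0$ to the first image preserves $\mathbb D\cap\mathbb P^M$. By Proposition 3.7(i), each $\mathbb B(\eta_j,k,I)$ is therefore nowhere dense as well. Baire's theorem and the claim give (ii). ∎

## 4. Concluding remarks.

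We finish by showing that $\mathbb G$ need not be all of $\mathbb D$. Noll [15] gave a nonconvergent two-pixel example in which the object constraint is an irregular set. In our example both constraints are the original modulus constraints of Gerchberg and Saxton, with smooth data. The spiral is of the kind familiar from gradient methods [1], and the work lies in producing it from an image.

Let $d=2$, $n_0=(0,0)$, $n_1=(1,0)$, $n_2=(0,1)$, and

$$\Theta(y)=\sum_{j=0}^2e^{in_j\cdot y},\qquad\kappa=|\Theta|.$$

Below, $*$ denotes convolution of $2\pi$-periodic functions with respect to normalized Lebesgue measure on a period square.

LEMMA 4.1 (prescribing the objective). *For each real $U\in C^\infty(\mathbb R^2)$ there is a real smooth periodic function $\mu_1$ with $\mu_1*\kappa=-U$ on $\{|\alpha|<2\}$.*

*Proof.* Modulo periods, the zeros of $\Theta$ are $\pm y_*$, where $y_*=(2\pi/3,-2\pi/3)$. At both,

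$$\kappa^2(\pm y_*+v)=Q(v)+O(|v|^3),\qquad Q(v)=v_1^2-v_1v_2+v_2^2 .$$

The derivatives of order $j$ of $\kappa(\pm y_*+v)-\sqrt{Q(v)}$ are $O(|v|^{2-j})$. Subtracting from $\kappa$ a smoothly truncated copy of $\sqrt Q$ at each zero therefore leaves a periodic function in $W^{3,1}$. Its Fourier coefficients are $o(|n|^{-3})$.

Away from the origin, the Fourier transform of $\sqrt Q$ is a nonzero multiple of $Q^*(n)^{-3/2}$, where $Q^*$ is the dual form. Truncation changes it by a rapidly decreasing term. Hence, with $c\ne0$,

$$\hat\kappa(n)=c\cos(n\cdot y_*)\,Q^*(n)^{-3/2}+o(|n|^{-3}),\qquad n\in\mathbb Z^2 .$$

Since $\cos(n\cdot y_*)\in\{1,-\frac12\}$, we have $|\hat\kappa(n)|\ge c'|n|^{-3}$ outside a finite symmetric set $N\ni0$.

Extend $U$ from the disc $\{|\alpha|\le2\}$ to a real smooth periodic function whose Fourier coefficients vanish on $N$. This is possible because the corresponding exponentials are linearly independent on any open set outside the disc. Divide the remaining coefficients by $-\hat\kappa(n)$ to obtain $\mu_1$. ∎

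THEOREM 4.2 (failure of convergence). *Let $d=2$, $M=1$, and $\theta_1=0$, with the constraint* (A)*. There are nonnegative functions $\psi_0\in C_c^\infty$ and $\psi_1$ in the Schwartz class, and a starting point, for which every step of* (2) *is single-valued and the cluster points modulo $\mathbb T$ form a circle.*

*Proof.* Choose a nonzero $b\in C_c^\infty(\{|x|<\frac14\})$ with $b\ge0$ and $\mathcal Fb\ge0$, for instance the convolution square of an even bump. For a smooth periodic function $\mu>0$ and $\alpha\in\mathbb R^2$, put

$$\psi_0=\sum_{j=0}^2b(\cdot-n_j),\qquad\psi_1=\mu\,\mathcal Fb,\qquad u_\alpha=\sum_{j=0}^2e^{in_j\cdot\alpha}\,b(\cdot-n_j).$$

*Reduction to the plane.* We have $\mathcal Fu_\alpha(\xi)=\mathcal Fb(\xi)\,\Theta(\alpha-\xi)$. Expanding $\mu(\xi)\operatorname{sgn}\Theta(\alpha-\xi)$ in a Fourier series shows that $g_\psi(u_\alpha)$ is a sum of multiples of the disjointly supported functions $b(\cdot-n)$, $n\in\mathbb Z^2$. The coefficient at $n_j$ is $e^{in_j\cdot\alpha}(\mu*\kappa_j)(\alpha)$, where

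$$\kappa_j(y)=e^{-in_j\cdot y}\operatorname{sgn}\Theta(y).$$

Note that $\sum_j\kappa_j=\kappa$ and that $\operatorname{Im}\kappa_j=\partial_j\kappa$ for $j=1,2$. Put $\Psi=\mu*\kappa$ and write $\mu*\kappa_j=\rho_j+is_j$. Then

$$(s_1,s_2)=\nabla\Psi,\qquad s_0=-s_1-s_2,\qquad\rho_0+\rho_1+\rho_2=\Psi .$$

For $\mu=1$, symmetry among the three phases shows that each $\rho_j$ is one third of the mean of $\kappa$. Hence $\rho_j>0$ whenever $\mu$ is uniformly close to $1$.

For such $\mu$, the iteration is single-valued at $u_\alpha$ and sends it to $e^{i\phi_0}u_{\alpha^+}$, where $\phi_j=\arctan(s_j/\rho_j)$ and $\alpha_j^+=\alpha_j+\phi_j-\phi_0$. Write $\phi_j=m_js_j$, with $m_j$ positive, continuous, and periodic. Then

$$\alpha^+=\alpha+\mathsf M(\alpha)\nabla\Psi(\alpha),\qquad\mathsf M=\begin{pmatrix}m_1+m_0&m_0\\m_0&m_2+m_0\end{pmatrix},$$

and $\mathsf M$ is bounded and uniformly positive definite. Inequality (6) becomes

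$$\Psi(\alpha^+)-\Psi(\alpha)\ge\sum_j\Big(\sqrt{\rho_j^2+s_j^2}-\rho_j\Big).$$

Thus $\Psi$ is nondecreasing along every orbit $(\alpha^{(\nu)})$, and $\nabla\Psi(\alpha^{(\nu)})\to0$.

*The spiral.* For $|\alpha|>1$ let $\vartheta$ be the polar angle, lifted along the orbit, and put

$$w=\frac1{|\alpha|-1},\qquad\sigma=w-\vartheta,\qquad U=e^{-w-2\cos\sigma}.$$

Set $U=0$ for $|\alpha|\le1$. Then $U$ is smooth. Take $\mu=1+\epsilon\mu_1$, with $\mu_1$ from Lemma 4.1 and $\epsilon>0$ small, so that $\Psi=\text{const}-\epsilon U$ for $|\alpha|<2$. For $|\alpha|>1$,

$$\nabla U=U\big[(2\sin\sigma-1)\nabla\sigma-\nabla\vartheta\big]\ne0,$$

since $\nabla\sigma$ and $\nabla\vartheta$ are linearly independent.

As $w\to\infty$, we have $|\nabla\sigma|\sim w^2$ and $|\nabla^2\sigma|=O(w^3)$, and the step length is $O(w^2e^{-w})$. Therefore

$$\sigma^+-\sigma=-\epsilon U\big[(2\sin\sigma-1)\langle\mathsf M\nabla\sigma,\nabla\sigma\rangle+O(w^2)\big],$$

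where the inner product is comparable to $w^4$. Hence there is $w_0>2$ such that, whenever $w\ge w_0$:

- the step is shorter than $1/(2w)$ and changes $\sigma$ by at most $1/10$;
- $\sigma$ increases if $0\le\sigma\le1/10$;
- $\sigma$ decreases if $\pi/2-1/10\le\sigma\le\pi/2$.

Start with $w\ge w_0+4$ and $0\le\sigma\le\pi/2$. Since $U$ does not increase and $|\log U+w|\le2$, induction shows that $w\ge w_0$ and $0\le\sigma\le\pi/2$ along the whole orbit.

Because $\nabla U(\alpha^{(\nu)})\to0$, we must have $w\to\infty$. Then $\vartheta=w-\sigma\to\infty$, while its increments tend to zero. So the cluster set of $\alpha^{(\nu)}$ is the unit circle. The corresponding fields $u_\alpha$ are pairwise distinct modulo $\mathbb T$. ∎

The data of Theorem 4.2 belong to the class considered by Burke and Luke [8]. The image has unbounded support, so the example shows that the exceptional set in Theorem 3.1(ii) can be nonempty, but it does not decide this for part (i).

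Several cases lie outside Theorem 3.1. It makes no assertion about a prescribed noise-free image and gives no rate of convergence. It does not cover the general relaxed projection schemes in [8]. Finally, (N) requires infinitely many noise modes. If $\psi_1$ is constant on each of finitely many square pixels and zero elsewhere, and the other images lie in $\mathbb P$, the same proof gives a weaker conclusion. For almost all positive pixel values and every starting point, the integral of $|\mathcal F_1u^{(\nu)}|$ over each pixel converges.
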